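# When determinism is a blessing

Claude

*Autonomous unpublished manuscript*

*The optimal exponent for estimating a smooth positive invariant density from one weakly dependent orbit of a Hölder map*

**Abstract**

We consider $\beta$-Hölder maps of the $d$-dimensional torus with a positive $s$-Hölder invariant density, whose orbits decouple exponentially fast in the Wasserstein sense. For $\beta\le s+1$, we find the best exponent at which the density can be estimated in quadratic mean from one noiseless stationary orbit. It is the i.i.d. exponent if $\beta\le d/(2s+d)$, and it is strictly larger otherwise.

**KEYWORDS:** Nonparametric density estimation, Dynamical systems, Minimax rates, Control variates, Ulam's method.

This paper determines, for a large class of dynamical systems, when an orbit allows the marginal density to be estimated faster than an independent sample does, and by which power of the sample size.

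Our starting point is a theorem of Lardjane [10]. Let $T$ be conjugated to $x\mapsto rx \bmod 1$ by an increasing diffeomorphism $\phi$, and let the invariant density $\phi'$ be twice continuously differentiable near $x$. Then the Parzen–Rosenblatt estimator of $\phi'(x)$ has the i.i.d. quadratic risk $O(n^{-4/5})$.

To describe the systems treated here, let $\mathbb T=\mathbb R^d/\mathbb Z^d$, with Lebesgue measure $\lambda$ and the distance $|x-y|$ given by the maximum norm. We write $\|\cdot\|_{C^s}$ for the Hölder norm. For integer $s$, it requires the derivatives of order $s-1$ to be Lipschitz. Fix $s,\beta>0$ and $R>1$.

- $\mathcal F$ is the set of probability densities on $\mathbb T$ with $f\ge 1/R$ and $\|f\|_{C^s}\le R$.
- $\mathcal T$ is the set of maps $T:\mathbb T\to\mathbb T$ with $|Tx-Ty|\le R|x-y|^\beta$ if $\beta\le1$, and with $\|DT\|_{C^{\beta-1}}\le R$ if $\beta>1$.

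Suppose that $T\in\mathcal T$ preserves $\mu=f\lambda$, where $f\in\mathcal F$, and that both are unknown. We observe $X_0,\dots,X_{n-1}$, where $X_0$ has law $\mu$ and $X_{i+1}=T(X_i)$. We write $(T,f)\in\mathcal C(s,\beta,R)$ if moreover

$$\Big|\mathbb E F(X_0,X_k,\dots,X_{(m-1)k})-\int F\,d\mu^{\otimes m}\Big|\le R\,m\,e^{-k/R}\tag{1}$$

for all $m\ge2$, $k\ge1$ and all $F$ that are 1-Lipschitz in each argument.

No expansion or hyperbolicity is assumed. Condition (1) follows, for $R$ large, from the familiar inequality

$$\big\|\mathbb E[\varphi(X_0)\mid X_k]-\mu(\varphi)\big\|_\infty\le Ce^{-\gamma k}\,\mathrm{Lip}(\varphi).\tag{2}$$

Indeed, the later observations are functions of $X_k$, so the arguments of $F$ can be integrated out one at a time. The maps of [10] satisfy (2), because $\phi(X_0)$ is, given $X_k$, uniform on $r^k$ equally spaced points. Invertible maps cannot satisfy (2), but they may satisfy (1). Volume-preserving $C^2$ Anosov diffeomorphisms do, by Berbee's coupling lemma, since they are Hölder factors of exponentially absolutely regular symbolic sequences [4].

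The estimation of $T$ and $f$ was studied by Bosq and Guégan [3]. Under various dependence conditions, i.i.d. rates, sometimes up to logarithms, were obtained for density estimators by Prieur [11], Dedecker and Prieur [5], Bertin and Klutchnikoff [2], and Hang, Steinwart, Feng and Suykens [9]. Denker and Facca [6] observed that the conjugacy of certain interval maps to a map of constant slope can be estimated, and then used to improve density estimates. We know of no earlier minimax result in which the regularity of the map and that of the density enter separately. The relevant exponent is

$$\kappa=\max\left\{\frac{s}{2s+d},\ \frac{s\,(2\beta+d)}{d\,(2s+2+d)}\right\}.$$

**Theorem 1** *Let $d\ge1$, $s>0$, $0<\beta\le s+1$ and $R>1$. There is an estimator $\hat f_n$, whose definition uses these four numbers, such that*

$$\sup_{\mathcal C(s,\beta,R)}\mathbb E\,\|\hat f_n-f\|_\infty^2=O\big(n^{-2\kappa}(\log n)^{6\max(s,1)+4\kappa}\big).$$

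**Theorem 2** *Let $d\ge1$, $s>0$ and $0<\beta\le s+1$. For every $\eta_0>0$ there is an $R$ such that, for all large $n$, every $x\in\mathbb T$ and every estimator $\tilde f_n$,*

$$\sup_{\mathcal C(s,\beta,R)}\mathbb E\big(\tilde f_n(x)-f(x)\big)^2\ge n^{-2\kappa-\eta_0}.$$

Thus the exponent in Theorem 1 cannot be increased, even at a single point. It exceeds the i.i.d. exponent exactly when $\beta>d/(2s+d)$, and in particular for Lipschitz maps in every dimension.

Take $d=1$ and $s=2$, as in [10]. Up to logarithms, the risk is $n^{-4/5}$ for $\beta\le1/5$, $n^{-12/7}$ for $\beta=1$, and $n^{-4}$ for $\beta=3$. The last case includes the maps of [10] when $\phi'$ is $C^2$ and periodic. For these particular maps, a separate elementary argument removes the need for global smoothness.

**Proposition 1** *Let $T$ be conjugated to $x\mapsto rx\bmod 1$, $r\ge2$ an integer, by an increasing diffeomorphism $\phi$ from a compact interval onto $[0,1]$. Let $X_0$ have distribution function $\phi$, and let $\phi'$ be $C^2$ near an interior point $x$. Then $\phi'(x)$ can be estimated, without knowledge of $r$, with quadratic risk $O(n^{-4}\log^{12}n)$.*

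Below, $n$ is large, and $C,c,\gamma$ denote positive constants that depend only on the fixed parameters. We write $\mathrm{osc}_t\,g=\sup_{|x-y|\le t}|g(x)-g(y)|$. For $0<\vartheta<1$,

$$\mathrm{osc}_t\,g\le\vartheta\|g\|_\infty+C\vartheta^{-(s-1)_+}\,t^s\|g\|_{C^s}.\tag{3}$$

This is clear for $s\le1$. For $s>1$, it is the interpolation inequality $\|Dg\|_\infty\le C(u^{-1}\|g\|_\infty+u^{s-1}\|g\|_{C^s})$ with $u$ a constant multiple of $t/\vartheta$.

Theorem 1 rests on a stability property of a version of Ulam's discretization [13]. For an integer $1/h\ge3$, let $\chi_j(x)=\prod_l(1-|x_l/h-j_l|)_+$ be the $h^{-d}$ hat functions on $\mathbb T$. They sum to one, and $\pi_j=\mu(\chi_j)$ lies between $h^d/R$ and $Rh^d$. The next lemma uses no regularity of $T$. Its proof uses the Dirichlet form of a nonreversible chain (compare Fill [8]), and is close in spirit to the bounds on dissipation times of Feng and Iyer [7].

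**Lemma 1** *Let $(T,f)\in\mathcal C(s,\beta,R)$. Every continuous function $e$ with $\mu(e)=0$ satisfies*

$$\|e\|_\infty\le C\log^3(1/h)\Big(h^{-d}\max_j\Big|\int e\,(\chi_j-\chi_j\circ T)\,d\mu\Big|+\mathrm{osc}_{2h}\,e\Big).$$

*Proof.* Given the orbit, draw independent labels $J_0,J_1,\dots$, with $J_i=j$ having probability $\chi_j(X_i)$. They form a stationary sequence with marginal $\pi$. For a vector $v=(v(j))$, put $\tilde v=\sum_jv(j)\chi_j$ and

$$Qv(j)=\mathbb E[v(J_0)\mid J_1=j]=\pi_j^{-1}\int\tilde v\cdot\chi_j\circ T\,d\mu .$$

The matrix $Q$ is stochastic and preserves $\pi$.

Let $\pi(v)=0$, and write $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$. We have $\mathrm{Lip}(\tilde v)\le C\|v\|_\infty/h$ and $\|v\|_\infty\le Ch^{-d/2}\|v\|_\pi$. Hence (1), with $m=2$ and $k=\lceil C\log(1/h)\rceil$, gives

$$\mathbb E\,v(J_0)v(J_k)=\mathbb E\,\tilde v(X_0)\tilde v(X_k)\le Ch^{-d-1}e^{-k/R}\|v\|_\pi^2\le\tfrac12\|v\|_\pi^2 .$$

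By stationarity and Minkowski's inequality,

$$\langle v,(I-Q)v\rangle_\pi=\tfrac12\mathbb E\big(v(J_1)-v(J_0)\big)^2\ge\frac{\mathbb E\big(v(J_k)-v(J_0)\big)^2}{2k^2}\ge\frac{\|v\|_\pi^2}{2k^2}.$$

The Markov semigroup $H_t=\exp(t(Q-I))$ therefore satisfies $\|H_tv\|_\pi\le e^{-t/(2k^2)}\|v\|_\pi$. For $t=C\log^3(1/h)$, this yields $\|H_tv\|_\infty\le\|v\|_\infty/2$. Since $\|v-H_tv\|_\infty\le t\|(I-Q)v\|_\infty$, we obtain

$$\|v\|_\infty\le2t\,\|(I-Q)v\|_\infty .$$

Now take $v(j)=\pi_j^{-1}\mu(e\chi_j)$. Then $\pi(v)=0$ and $\|e-\tilde v\|_\infty\le\mathrm{osc}_{2h}\,e$. As $\mu(\chi_j\circ T)=\pi_j$, the number $(I-Q)v(j)$ differs from $\pi_j^{-1}\int e(\chi_j-\chi_j\circ T)\,d\mu$ by at most $\mathrm{osc}_{2h}\,e$. The lemma follows. ■

*Proof of Theorem 1.* We begin by reducing to independent pairs, by a coupling of the kind used in [5]. Fix a large integer $\nu$, and then a large constant $A$. Partition $\mathbb T$ into cubes of side $n^{-\nu}$, and let $[y]$ be the centre of the cube containing $y$. Put $k=\lceil A\log n\rceil$, $m=\lfloor(n-1)/(2k)\rfloor$ and

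$$Y_i=[X_{ik}],\qquad Y_i'=[X_{ik+1}],\qquad 0\le i<2m .$$

**Lemma 2** *If $A$ is large enough, the law of $(Y_i,Y_i')_{i<2m}$ is within total variation distance $n^{-\nu}$ of the law of $([\xi_i],[T\xi_i])_{i<2m}$, where the $\xi_i$ are independent with law $\mu$.*

*Proof.* By (1) and Kantorovich–Rubinstein duality, there is a coupling with $\mathbb E\sum_i|X_{ik}-\xi_i|\le Rn^{1-A/R}$. Outside an event of probability $Rn^{1-A/(2R)}$, all the distances $|X_{ik}-\xi_i|$ and $|X_{ik+1}-T\xi_i|$ are then at most $t=Cn^{-\min(\beta,1)A/(2R)}$. Each of the points $\xi_i,T\xi_i$ has law $\mu$. So the probability that one of them is within $t$ of the boundary of a cube is at most $Cn^{1+\nu}t$. Outside these two events the rounded values coincide. ■

Our estimators will be functions of these pairs, bounded by $Cn$. Events of probability $O(n^{-\nu})$ can thus be ignored, and we may assume that $Y_i=[\xi_i]$ and $Y_i'=[T\xi_i]$. Set

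$$\rho=(A\log n/m)^{1/d}\asymp(n^{-1}\log^2n)^{1/d}.$$

Suppose first that $\beta\le d/(2s+d)$. Apply to the $Y_i$ a kernel estimator with a compactly supported Lipschitz kernel of order at least $s$, and bandwidth $h=\rho^{d/(2s+d)}$. The usual bias bound, together with Bernstein's inequality on a fine grid, gives a uniform error $O(h^s+(\rho/h)^{d/2})=O(\rho^{d\kappa})$. This settles the first case.

From now on $\beta>d/(2s+d)$. Define $h$ by $1/h=\lfloor\rho^{-(2\beta+d)/(2s+2+d)}\rfloor$. Then

$$h\ge\rho,\qquad\rho^\beta/h\le n^{-c},\qquad\rho^{\beta+d/2}\asymp h^{s+1+d/2},\qquad h^s\asymp\rho^{d\kappa}.\tag{4}$$

The first relation uses $\beta\le s+1$, and the second uses $\beta>d/(2s+d)$. We take $\nu$ so large that $n^{-\nu\min(\beta,1)}\le\min(\rho^\beta,h^{s+d+1})$.

The first half of the pairs serves to estimate the map. Let $\hat T$ minimize $\max_{i<m}|U(Y_i)-Y_i'|$ over $U$ in a finite $\rho^\beta$-net of $\mathcal T$ for the uniform distance. Then $|\hat T\xi_i-T\xi_i|\le C\rho^\beta$ for $i<m$.

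Except with probability $C\rho^{-d}n^{-A/R}$, every point of $\mathbb T$ is within $\rho$ of one of these $\xi_i$. In that case $\hat T-T$ is uniformly small, so it lifts to a small periodic function with bounded $C^\beta$ norm. Applying (3), with exponent $\beta$ and $\vartheta=1/2$, we get

$$\sup_x|\hat Tx-Tx|\le C\rho^\beta .\tag{5}$$

The second half corrects the error of $\hat T$, as in Bakhvalov's use of control variates for numerical integration [1]. For $u\in\mathcal F$, define

$$D_j(u)=\int u\,(\chi_j-\chi_j\circ\hat T)\,d\lambda-\frac1m\sum_{i=m}^{2m-1}\big(\chi_j(Y_i')-\chi_j(\hat TY_i)\big).$$

The estimator $\hat f_n$ minimizes $\max_j|D_j(u)|$ over a finite $h^s$-net of $\mathcal F$ for the uniform norm.

Condition on the first half, assume (5), and let $\Delta_j=\chi_j\circ T-\chi_j\circ\hat T$. This function is bounded by $C\rho^\beta/h$. It vanishes unless $|Tx-jh|\le2h$, a condition which has $\mu$-measure at most $Ch^d$ by invariance. Invariance also gives

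$$D_j(f)=\mu(\Delta_j)-\frac1m\sum_{i=m}^{2m-1}\Delta_j(\xi_i)+O(h^{s+d}),$$

where the remainder comes from rounding. By Bernstein's inequality and (4), except with probability $n^{-\nu}$,

$$\max_j|D_j(f)|\le C\frac{\rho^\beta}{h}\big((h\rho)^{d/2}+\rho^d\big)+Ch^{s+d}\le Ch^{s+d}.$$

For every $u\in\mathcal F$,

$$D_j(u)-D_j(f)=\int(u-f)(\chi_j-\chi_j\circ T)\,d\lambda+O\big(\rho^\beta h^{d-1}\|u-f\|_\infty\big).\tag{6}$$

Take for $u$ the element of the net closest to $f$. Since $\lambda(\chi_j\circ T)\le Ch^d$, we find $\max_j|D_j(u)|\le Ch^{s+d}$. The same bound therefore holds for $\hat f_n$.

Now let $e=(\hat f_n-f)/f$, so that $\mu(e)=0$ and $\|e\|_{C^s}\le C$. Combining Lemma 1, identity (6) with $u=\hat f_n$, and (3), we obtain

$$\|e\|_\infty\le C\log^3n\,\Big(\big(\rho^\beta/h+\vartheta\big)\|e\|_\infty+\vartheta^{-(s-1)_+}h^s\Big).$$

With $\vartheta=c/\log^3n$, the first term is absorbed in the left-hand side. Hence $\|\hat f_n-f\|_\infty\le C(\log n)^{3\max(s,1)}\rho^{d\kappa}$, which proves the theorem. ■

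*Proof of Theorem 2.* We construct two densities and, for each of them, a random map that preserves it, in such a way that the resulting orbits cannot be told apart.

By translation, take $x=0$. Increasing $s$ or $\beta$ shrinks the class, up to a change of $R$. Moreover $\kappa$ is continuous, and does not depend on $\beta$ when $\beta\le d/(2s+d)$. We may therefore assume that

$$d/(2s+d)<\beta<s+1,\qquad\beta\ne1.$$

In this range $\kappa/s<\min(\beta,1)/d$. For a small $\eta>0$, define $\rho$, $\sigma$ and $h$ afresh by

$$\rho=n^{-(1+\eta)/d},\qquad\sigma=n^{-\eta}\rho^\beta,\qquad nh^{2s+2+d}=n^{-\eta}\sigma^2 .$$

Then $h=n^{-\kappa/s-O(\eta)}$. We fix $\eta$ so small that

$$h^{2s}\ge n^{-2\kappa-\eta_0/2},\qquad h/\rho^{\min(\beta,1)}\to\infty,\qquad h^d\log n\le n^{-\eta}.$$

It follows that $nh^d\ge1$ and $h^{s+1}=o(\sigma)$. Put $K=\lceil3/\eta\rceil$.

We first choose a scale $\delta$ and a continuous, piecewise affine map $S$ preserving $\lambda$. It will equal $x\mapsto rx$ on the central cube $\{|x|\le1/(2r)\}$. Let

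$$\mathcal J=\{j\in\mathbb Z^d:|j\delta|\le2rh\},\qquad Q_j=\{y:|y-j\delta|\le2\delta\}.$$

To each $j\in\mathcal J$ we attach a set $\mathcal B_j$ of $N$ noncentral affine inverse branches $\tau_b$ of $S$. Their domains contain $Q_j$, and they have the same absolute Jacobian $p$.

*If $\beta>1$,* take $\delta=\rho$ and $S(x)=rx$, with a fixed integer $r>\max(3,2K)$. Each $\mathcal B_j$ consists of the branches $\tau_b(y)=(y+b)/r$ on $[-\frac12,\frac12]^d$, for $b\in\{0,\dots,r-1\}^d\setminus\{0\}$. Thus $N=r^d-1$ and $p=r^{-d}$.

*If $\beta<1$,* take $r=3$. Choose $\delta\asymp\rho^\beta$ and $\ell\asymp\rho^{\beta-1}$ so that $1/(2\delta)$ and $\ell$ are powers of 3. For $a=1,2$, call *blocks of type $a$* the intervals $(9i+4a-4)\delta+[0,9\delta]$, $i\in\mathbb Z$, that lie in $[-\frac14,\frac14]$. Let $G_a$ map each block of type $a$ onto itself by the zigzag with $\ell$ laps of slopes $\pm\ell$ that fixes its endpoints. Elsewhere on $[-\frac12,\frac12]$, let $G_a$ be the identity, and let $G_0$ be the identity. Define a circle map by

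$$S_1\big((u+a)/3\big)=G_a(u),\qquad|u|\le\tfrac12,\quad a=0,1,2,$$

and let $S$ act by $S_1$ on each coordinate. Each side of $Q_j$ lies in a block of one of the two types. Choose a product of blocks containing $Q_j$, and let $\mathcal B_j$ consist of the corresponding products of laps. Thus $N=\ell^d$ and $p=(3\ell)^{-d}$.

In both cases,

$$3^{-d}\le Np\le1,\qquad N\ge2K,\qquad\delta\le h,\qquad\sigma\le Cn^{-\eta}\delta,\qquad n\delta^d\le CNn^{-\eta}.\tag{7}$$

Next, take a smooth function $\omega$ supported in $(-1,1)^d$ with $\partial_1\omega(0)=1$. Put $\Omega=\omega-r^{1-d}\omega(\cdot/r)$ and

$$f_\iota(y)=1+\iota\,h^s(\partial_1\omega)(y/h),\qquad\iota\in\{0,1\}.$$

Let $\psi_j=\psi(\cdot/\delta-j)$ be a smooth partition of unity, with $\psi$ supported in $[-1,1]^d$. Given numbers $\theta_{b,j}$, for $j\in\mathcal J$ and $b\in\mathcal B_j$, with $|\theta_{b,j}|\le2\sigma$, set

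$$v_b(y)=\Omega(y/h)\sum_{j:\,b\in\mathcal B_j}\theta_{b,j}\,\psi_j(y).$$

Then $\|D^iv_b\|_\infty\le C_i\,\sigma\delta^{-i}$. So, with $e_1$ the first basis vector, $\mathrm{id}+v_be_1$ is a diffeomorphism of the domain of $\tau_b$ which is the identity near the boundary. Let $T_\theta$ be the continuous map obtained from $S$ by replacing each $\tau_b$ with $\tau_b\circ(\mathrm{id}+v_be_1)$.

**Lemma 3** *Suppose that $p\sum_{b\in\mathcal B_j}\theta_{b,j}=\iota h^{s+1}$ for every $j$. Then $(T_\theta,f_\iota)$ satisfies (2) and belongs to $\mathcal C(s,\beta,R)$, with constants independent of $n$ and $\theta$.*

*Proof.* Write $T=T_\theta$ and $f=f_\iota$. Clearly $f\in\mathcal F$ for $R$ large. Let $P_T$ and $P_S$ be the transfer operators with respect to $\lambda$. Then

$$(P_T-P_S)g=p\sum_b\Big((1+\partial_1v_b)\;g\circ\tau_b\circ(\mathrm{id}+v_be_1)-g\circ\tau_b\Big),\tag{8}$$

each term being zero outside the domain of $\tau_b$. Since $f=1$ outside the central cube,

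$$P_Tf=1+\iota h^sr^{-d}(\partial_1\omega)\big(\cdot/(rh)\big)+\partial_1\big(\iota h^{s+1}\Omega(\cdot/h)\big)=f .$$

So $f$ is invariant. It remains to bound the Hölder norm of $T$ and to prove (2), that is,

$$\|P_T^kg\|_\infty\le Ce^{-\gamma k}\quad\text{for }g=f\,(\varphi-\mu(\varphi)),\ \ \mathrm{Lip}(\varphi)\le1.\tag{9}$$

*Case $\beta>1$.* Here $\|v_b\|_{C^\beta}\le Cn^{-\eta}$, so $T\in\mathcal T$ for $R$ large. Let $[\cdot]_\alpha$ be the Hölder seminorm of exponent $\alpha=\min(\beta-1,1)\le s$. The inverse branches of $T$ contract by a factor at most $2/r$, and their Jacobians are $r^{-d}+o(1)$ in $C^\alpha$. Hence, for every $u$,

$$[P_Tu]_\alpha\le\big((2/r)^\alpha+o(1)\big)[u]_\alpha+o(1)\|u\|_\infty .$$

The operator $P_T$ preserves the functions of zero integral, and these satisfy $\|u\|_\infty\le[u]_\alpha$. This gives (9).

*Case $\beta<1$.* The map $T$ is $6\ell$-Lipschitz and stays within $10\delta$ of $x\mapsto3x$. If $|x-y|=t$, then $|Tx-Ty|\le\min(6\ell t,\,3t+20\delta)\le Ct^\beta$. Hence $T\in\mathcal T$ for $R$ large.

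Call *cells* the open cubes of the grid $\delta\mathbb Z^d$. Let $L(u)$ be the largest Lipschitz constant of $u$ on a cell, and put $\|u\|_*=\|u\|_\infty+\delta L(u)$. Inverse branches of $S$ send cells into cells. So $P_S$ does not increase $\|\cdot\|_\infty$, it satisfies $L(P_Su)\le L(u)/3$, and it preserves step functions, meaning functions constant on cells.

Each perturbed branch sends its whole domain into a single cell, with contraction $1/(3\ell)$. By (8) and the bounds on $v_b$,

$$\|(P_T-P_S)u\|_*\le C(n^{-\eta}+1/\ell)\|u\|_*\le n^{-c}\|u\|_* .\tag{10}$$

On step functions of one variable, the transfer operator of $G_a$ replaces the values on each block by their average. This does not increase the total variation, and it leaves the values near $\pm\frac12$ unchanged. Therefore $P_{S_1}$ divides the total variation on the circle by at least 3. Treating the coordinates one at a time, we get, for step functions $u$ on $\mathbb T$,

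$$\|P_S^ku-\lambda(u)\|_\infty\le2d\,3^{-k}\delta^{-1}\|u\|_\infty .$$

For general $u$, the function $P_S^ku$ is within $2\cdot3^{-k}\|u\|_*$, in the norm $\|\cdot\|_*$, of the step function formed by its cell averages. Hence $\|P_S^{2k}u\|_*\le C3^{-k}\delta^{-1}\|u\|_*$ when $\lambda(u)=0$.

Choose $k_0\asymp\log n$ such that $P_S^{k_0}$ has norm at most $n^{-c}$ on functions of zero integral. By (10), $\|P_T^k-P_S^k\|_*\le2k_0n^{-c}$ for $k\le k_0$. It follows that

$$\|P_T^ku\|_*\le2\,n^{-(c/2)\lfloor k/k_0\rfloor}\|u\|_*\qquad\text{when }\lambda(u)=0 .$$

Since $\delta\le h$, we have $\|g\|_*\le C$, and (9) holds for $k\ge k_0$.

For $k\le k_0$, let $P_3$ be the transfer operator of $x\mapsto3x$. We have $\|(P_S-P_3)u\|_\infty\le3\delta\,\mathrm{Lip}(u)$ and $\mathrm{Lip}(P_3u)\le\mathrm{Lip}(u)/3$. Telescoping gives $\|P_S^k\varphi-\lambda(\varphi)\|_\infty\le C(3^{-k}+\delta)$. As $g=\varphi-\lambda(\varphi)+O(h^s)$,

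$$\|P_T^kg\|_\infty\le C(3^{-k}+\delta+h^s+k_0n^{-c})\le Ce^{-\gamma k}.$$

This completes the proof of (9). ■

The next lemma says that an orbit explores few of the branches above any given point. Put

$$E_j=\bigcup_{b\in\mathcal B_j}\tau_b(Q_j),\qquad V_j=\#\{i<n:X_i\in E_j\}.$$

**Lemma 4** *In the setting of Lemma 3 with $\iota=0$, we have $\max_jV_j\le N/2$ and $\sum_jV_j\le nh^d\log n$ with probability tending to one, uniformly in $\theta$.*

*Proof.* Since $\lambda(E_j)\le C\delta^d$, we have $\mathbb E\sum_jV_j\le Cnh^d$. Markov's inequality gives the second claim.

For the first, let $q_k$ be the essential supremum of $P_T^k1_{E_j}$ on $E_j$. The set $TE_j$ lies within $3\delta$ of $j\delta$, and $P_T(\varphi\circ T)=\varphi$ for all $\varphi$. Applying (2) to a Lipschitz bump around $j\delta$ gives $q_k\le C\delta^d$ for $k\ge C\log n$.

For smaller $k$, note that $P_T1_{E_j}\le1_B$, where $B=\{|y|\le Ch\}$. Let $i_0$ be the last integer for which $r^{i_0}B$ is interior to the central cube. For $i\le i_0$, we have $P_T^i1_B=r^{-di}1_{r^iB}$, which vanishes on $E_j$. For $i\ge i_0$, we have $P_T^i1_B\le r^{-di_0}\le Ch^d$. So $q_k\le Ch^d$ for all $k\ge1$. By (7),

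$$\sum_{k=1}^nq_k\le C(n\delta^d+h^d\log n)\le CNn^{-\eta}.$$

Summing over the gaps between $K$ visits, as in Khas'minskii's lemma, we get

$$\mathbb E\binom{V_j}{K}\le n\lambda(E_j)\Big(\sum_{k=1}^nq_k\Big)^{K-1}\le(CNn^{-\eta})^K .$$

If $V_j>N/2\ge K$, then $\binom{V_j}K\ge(N/(2K))^K$. Thus $\mathbb P(V_j>N/2)\le Cn^{-\eta K}\le Cn^{-3}$. There are at most $Cn^2$ indices $j$, and the claim follows. ■

We now draw $\theta$ at random. Let the $z_{b,j}$ be independent standard Gaussian variables, and let $\bar z_j$ be their average over $b\in\mathcal B_j$. Under hypothesis $\iota$, put

$$\theta_{b,j}=\iota\bar\theta+\sigma_0(z_{b,j}-\bar z_j),\qquad\bar\theta=\frac{h^{s+1}}{Np},\qquad\sigma_0=\frac{\sigma}{\log n},$$

and draw $X_0$ independently with density $f_\iota$. The constraint of Lemma 3 holds. There are polynomially many coordinates, so the event $\mathcal E=\{\max|\theta_{b,j}|\le2\sigma\}$ has probability tending to one.

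Suppose that $\mathcal E$ holds and that $x=\tau_b(y_0)$. Then $T_\theta x$ is the solution $y$ of $y+v_b(y)e_1=y_0$, and $|y-y_0|\le\delta$. It therefore depends only on those $\theta_{b,j}$ for which $y_0\in Q_j$.

Accordingly, we compute the orbit of $X_0$ step by step. At each step we reveal those of these coordinates that are still unknown, and treat unrevealed coordinates as zero. The procedure aborts in any of three cases:

- a revealed coordinate exceeds $2\sigma$ in modulus;
- more than $N/2$ coordinates with the same $j$ would be revealed;
- more than $nh^d\log n$ coordinates would be revealed in all.

The procedure is the same under both hypotheses. On $\mathcal E$, it returns the true orbit unless it aborts. By Lemma 4, its probability of aborting tends to zero when $\iota=0$.

The vectors $(\theta_{b,j})_b$ are independent for different $j$. Each is distributed as $N$ independent $\mathcal N(0,\sigma_0^2)$ variables conditioned to have sum $N\iota\bar\theta$. Suppose that $i<N/2$ of its coordinates have been revealed. The next one is then conditionally Gaussian, with variance $\sigma_0^2(1-1/(N-i))\ge\sigma_0^2/2$ under both hypotheses. Its two conditional means differ by $N\bar\theta/(N-i)\le2\bar\theta$.

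By the chain rule, the Kullback–Leibler divergence between the two laws of the revealed sequence, given $X_0$, is at most

$$\frac{4\bar\theta^2}{\sigma_0^2}\,nh^d\log n\le Cn^{-\eta}\log^3n\longrightarrow0 .$$

Also $\|f_1-f_0\|_{L^1}\to0$. By Pinsker's inequality, the total variation distance between the two laws of $X_0$ together with the revealed sequence tends to zero. In particular, aborting is also unlikely when $\iota=1$. Hence the two laws of $(X_0,\dots,X_{n-1})$, with $\theta$ conditioned on $\mathcal E$, are at total variation distance $o(1)$.

By Lemma 3, both laws are mixtures over $\mathcal C(s,\beta,R)$, and $f_1(0)-f_0(0)=h^s$. Le Cam's two-hypothesis argument [12, Chapter 2] shows that the maximal risk of any estimator is at least $(1-o(1))h^{2s}/8$. This exceeds $n^{-2\kappa-\eta_0}$ for large $n$. ■

*Proof of Proposition 1.* As in [6], we estimate the conjugacy. The points $Z_i=\phi(X_i)$ satisfy $Z_{i+1}=rZ_i\bmod1$, and the base-$r$ digits of $Z_0$ are independent and uniform.

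Let $t=n^{-1}\log^3n$. Disjoint strings of $O(\log n)$ digits are independent. So, except with probability $e^{-c\log^2n}$, the points $Z_i$ with $i\le n/2$ meet every subinterval of $[0,1]$ of length $\phi'(x)t/2$. Assume that they do.

Sort $X_0,\dots,X_{n-2}$, and list their successors in the same order. This list increases, except for one drop at each passage from a branch of $T$ to the next. The number of drops is therefore $r-1$, and the number of drops before $X_i$ is the digit $\lfloor rZ_i\rfloor$. These digits determine $\phi(X_i)$ to within $2^{1-n/2}$ for every $i\le n/2$.

Choose one such $X_i$ in each of the intervals $[x+2lt,x+(2l+1)t]$, $l=0,1,2$. Interpolate the three approximate values of $\phi$ by a quadratic polynomial. As $\phi$ is $C^3$ near $x$, the derivative of this polynomial at $x$ equals $\phi'(x)+O(t^2+2^{-n/2}/t)$. Truncate it to $[0,n]$, and use the value zero when the construction is impossible. The resulting risk is $O(t^4)$. ■

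The threshold $\beta=d/(2s+d)$ has a simple meaning. An orbit reveals the map to within about $n^{-\beta/d}$, whereas the optimal i.i.d. bandwidth is $n^{-1/(2s+d)}$. Knowledge of the map improves the exponent exactly when the first length is the smaller one. When $\beta<s+1$, the proof of Theorem 1 also averages the interpolation errors over the $nh^d$ observations in a window, and Theorem 2 shows that no further power of $n$ can be gained.

Finally, we note the limits of these results. They identify the exponent but not the logarithmic factor. The radius $R$ in Theorem 2 depends on $\eta_0$, so we do not claim the exact rate on each fixed class. For $\beta>s+1$, Theorem 1 applies with $\beta$ replaced by $s+1$, and we make no claim of optimality. The estimator requires known smoothness parameters, and we have not tried to make it computationally efficient.

**References**

[1] N. S. Bakhvalov. On the approximate calculation of multiple integrals (1959). English translation: *J. Complexity*, 31:502–516, 2015.

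[2] K. Bertin and N. Klutchnikoff. Pointwise adaptive estimation of the marginal density of a weakly dependent process. *J. Statist. Plann. Inference*, 187:115–129, 2017.

[3] D. Bosq and D. Guégan. Nonparametric estimation of the chaotic function and the invariant measure of a dynamical system. *Statist. Probab. Lett.*, 25:201–212, 1995.

[4] R. Bowen. *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms.* Number 470 in Lecture Notes in Mathematics. Springer, 1975.

[5] J. Dedecker and C. Prieur. New dependence coefficients. Examples and applications to statistics. *Probab. Theory Relat. Fields*, 132:203–236, 2005.

[6] M. Denker and T. Facca. Conformal measures and density estimation. *Probab. Math. Statist.*, 31:161–174, 2011.

[7] Y. Feng and G. Iyer. Dissipation enhancement by mixing. *Nonlinearity*, 32:1810–1851, 2019.

[8] J. A. Fill. Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process. *Ann. Appl. Probab.*, 1:62–87, 1991.

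[9] H. Hang, I. Steinwart, Y. Feng and J. A. K. Suykens. Kernel density estimation for dynamical systems. *J. Mach. Learn. Res.*, 19:1–49, 2018.

[10] S. Lardjane. Determinism is not a curse: examples of stationary strongly dependent processes whose density can be estimated with optimal i.i.d. rate. *J. Nonparametr. Stat.*, 15:479–483, 2003.

[11] C. Prieur. Density estimation for one-dimensional dynamical systems. *ESAIM Probab. Stat.*, 5:51–76, 2001.

[12] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[13] S. M. Ulam. *A Collection of Mathematical Problems.* Interscience, 1960.
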